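# Sharp Limits of Uniform Offline Policy Evaluation in a Trust Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform convergence in offline policy evaluation (OPE) certifies a policy that was chosen using the data. Yin, Bai and Wang (2021) motivated it in part by proximal policy optimization, whose candidate policies have action probabilities within a factor $1\pm\eta$ of a reference policy. We determine how much their bounds can be improved by this restriction. In a time-inhomogeneous MDP with horizon $H$, $S$ states and minimal logging occupancy $d_m$, evaluating $2^D$ such policies ($D\le HS$) to small error $\epsilon$ has worst-case episode complexity

$$\widetilde\Theta\left(\frac{H^2}{d_m\epsilon^2}\Big(1+\min\big\{D,\ \eta^2HD,\ \eta^2(HS)^{2/3}D^{1/3}\big\}\Big)\right).$$

The lower bound holds for every estimator once $S$ is at least polylogarithmic in $H$, and the model-based plug-in estimator attains it. For stationary policies, a fixed number of actions and $\eta\le H^{-1/3}$, uniformity costs $\eta^2H^{8/3}S/d_m\epsilon^2$ additional episodes. The exponent $8/3$ is specific to ratio constraints: a Kullback–Leibler trust region forces exponent $3$.

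## 1 Introduction

Offline policy evaluation estimates the value $v^\pi$ of a policy from $n$ episodes logged by another policy $\mu$. Its uniform version asks for $\sup_{\pi\in\Pi}|\widehat v^\pi-v^\pi|\le\epsilon$. Yin, Bai and Wang (2021) showed that the plug-in estimator needs $\widetilde O(H^2/d_m\epsilon^2)$ episodes for one policy. A union bound then gives $\widetilde O(H^2\log|\Pi|/d_m\epsilon^2)$ for a finite class and $\widetilde O(H^3S/d_m\epsilon^2)$ for all deterministic policies. They left open how the complexity of a policy class should be measured.

**The motivation.** Conservative algorithms search only near a reference policy. For such a search the union bound is wasteful, but the size of the waste is not obvious. A small change in action probabilities can build up over many steps into a large change in value. To build it up, the environment must remember past actions, and this uses states. Those states are then unavailable for making other policies behave differently. The cost of uniformity therefore depends on how many independent small changes an MDP can amplify at once. We solve this problem up to logarithms.

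**Our contribution.**

- We prove a lower bound for every radius and class size (Theorem 3.4). In its central regime the cost grows as the *cube root* of $\log|\Pi|$.
- We show that the plug-in estimator matches it (Theorem 3.2). The main step is a metric entropy bound for trust regions with exponent three (Lemma 3.1).
- For the full stationary trust region we obtain the horizon exponent $8/3$ (Corollary 3.3). A radius of $H^{-1/3}$ is already as costly as no restriction on stationary policies.
- We separate ratio constraints from KL constraints (Theorem 3.5), and extend the lower bound to offline learning (Theorem 4.1).

**Related work.** Three lines of work are relevant.

**1. Uniform OPE:** Yin and Wang (2021) prove an $\Omega(H^2S/d_m\epsilon^2)$ lower bound for model-based evaluation of all policies in time-homogeneous MDPs. Their local class, like that of Yin, Bai and Wang (2021), is defined by closeness in empirical value. Peshkin and Mukherjee (2001) give covering-number bounds for importance sampling. Dann et al. (2023) and Chen et al. (2025) exploit overlap between target policies when the evaluator collects its own data. To our knowledge, the minimax rate for a trust region was not known.

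**2. Trust regions:** KL constraints and ratio clipping come from TRPO and PPO (Schulman et al., 2015, 2017). Huang et al. (2026) and Su et al. (2026) give finite-sample guarantees for particular clipped algorithms. Our question concerns all estimators.

**3. The coin problem:** Amplifying one small bias with few states is the coin problem (Brody and Verbin, 2010). Cohen et al. (2014) allow history-dependent biases. Braverman, Garg and Zamir (2021) showed that, with $H$ flips, the threshold bias for logarithmic width is $H^{-1/3}$. The exponent $1/3$ for a single coin is theirs, and our Lemma E.1 is a variant of their upper bound, proved in the form we need. Lemma C.1 adapts the pairing of variance with mean absolute difference used for the overhang problem by Paterson et al. (2009). Uniform OPE also requires showing that many amplifications cannot share states to reduce their cost. That is Lemma C.2.

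## 2 Problem setup and method

An MDP $M$ has $S$ states, $A$ actions, horizon $H$ and initial law $d_1$. At step $h$, action $a$ in state $s$ gives a reward with mean $r_h(s,a)$ and a next state drawn from $P_h(\cdot|s,a)$. Policies are Markov and may be stochastic. We write $d_h^\pi$ for occupancies, $V_h^\pi$ for value functions, and $v^\pi=\langle d_1,V_1^\pi\rangle$. The data are $n$ independent episodes of $\mu$.

Throughout, $c,C$ are positive universal constants and $\iota=\log(HS)$. The notation $\widetilde O$ hides powers of $\log(nHSA/\delta)$.

### 2.1 Uniform convergence problems

Fix a reference policy $\pi^0$.

**The clipped policy class.** This is the region in which the PPO objective is unclipped:
$$\Pi_\eta=\{\pi:\ |\pi_h(a|s)-\pi_h^0(a|s)|\le\eta\,\pi_h^0(a|s)\ \text{ for all }h,s,a\}.$$

**Its subclasses.** For $\Pi\subseteq\Pi_\eta$ fixed before seeing the data, put $D=\min\{\log_2|\Pi|,HS\}$ and
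$$\mathcal C(D)=\min\{D,\ \eta^2HD,\ \eta^2(HS)^{2/3}D^{1/3}\}.$$

**The stationary clipped class.** For stationary $\pi^0$, let $\Pi_\eta^{\rm st}$ consist of the members of $\Pi_\eta$ that do not depend on $h$.

### 2.2 Assumptions

**Assumption 2.1 (Rewards and coverage).** Rewards lie in $[0,1]$, and $(\mu,M)$ belongs to $\mathcal M_{d_m}=\{(\mu,M):\min_{h,s,a}d_h^\mu(s,a)\ge d_m\}$.

**Assumption 2.2 (Radius).** $(HS)^{-1/2}\le\eta\le1/2$.

At the left endpoint $\mathcal C(D)\le1$, so smaller radii add nothing new.

### 2.3 Method: the plug-in estimator

In upper bounds, $\widehat v^\pi$ is the value of $\pi$ in the MDP formed from empirical transition frequencies, mean rewards and initial frequencies. This is the OPEMA estimator of Yin, Bai and Wang (2021).

Let $z$ range over triples $(h,s,a)$ with $h<H$, together with one extra index having $h=0$, $P_z=d_1$ and $d^\pi(z)=1$. To first order, $(\widehat v^\pi-v^\pi)/H$ is linear in the errors $\widehat P_z-P_z$, with coefficients
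$$c_z^\pi=d^\pi(z)\,V_{h+1}^\pi/H\in[0,1]^S.$$
We measure such arrays in the seminorm $\|c\|^2=\sum_z\mathrm{Var}_{P_z}(c_z)$.

## 3 Main results for uniform OPE

All proofs are in the appendix. The upper bounds rest on the following lemma.

**Lemma 3.1 (Cubic entropy).** Fix $M$, $\pi^0$ and $\gamma\in[\eta,1]$. There is a set $\mathcal N_\gamma$ of arrays with entries in $[0,1]$ such that
$$\log|\mathcal N_\gamma|\le\widetilde O\big(HS(\eta/\gamma)^3\big),\qquad \sup_{\pi\in\Pi_\eta}\ \min_{c\in\mathcal N_\gamma}\|c^\pi-c\|\le7\gamma.$$

### 3.1 Uniform OPE for clipped classes

**Theorem 3.2.** Let $\Pi\subseteq\Pi_\eta$ and $n\ge C\log(HSA/\delta)/d_m$. With probability at least $1-\delta$,
$$\sup_{\pi\in\Pi}|\widehat v^\pi-v^\pi|\le\widetilde O\left(\sqrt{\frac{H^2(1+\mathcal C(D))}{nd_m}}+\frac{H^3S}{nd_m}\right).$$

### 3.2 Uniform OPE for stationary policies

**Corollary 3.3.** For fixed $A$, the same bound holds over $\Pi_\eta^{\rm st}$ with $\mathcal C(D)$ replaced by $\mathcal C(S)=S\min\{1,\eta^2H^{2/3}\}$.

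### 3.3 Information-theoretic lower bounds

**Theorem 3.4 (Minimax lower bound).** Let $H\ge8$, $A\ge3$, $S\ge C\iota^3$ and $0<d_m\le1/(3SA)$. For each integer $1\le D\le HS$ there are $\pi^0$ and $\Pi\subseteq\Pi_\eta$ with $|\Pi|\le2^D$ such that, for all $n\ge D/d_m$,
$$\inf_{\widehat v}\sup_{\mathcal M_{d_m}}\mathbb P\left(\sup_{\pi\in\Pi}|\widehat v^\pi-v^\pi|\ge\frac{c}{\iota^{5/2}}\sqrt{\frac{H^2(1+\mathcal C(D))}{nd_m}}\right)\ge\frac17.$$
The infimum is over all estimators. If $D\le S$, then $\pi^0$ and all members of $\Pi$ can be taken stationary.

**On optimality.** For $\epsilon\le c/(HS)$, the second term in Theorem 3.2 does not affect the episode complexity. The two theorems then give the rate in the abstract. Taking $D=S$ shows that Corollary 3.3 is also sharp: for fixed $A\ge3$, the worst-case complexity of $\Pi_\eta^{\rm st}$ is
$$\widetilde\Theta\left(\frac{H^2+\min\{H^2S,\ \eta^2H^{8/3}S\}}{d_m\epsilon^2}\right).$$

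Every member of $\Pi_\eta$ satisfies $\mathrm{KL}(\pi_h(\cdot|s)\|\pi_h^0(\cdot|s))\le\eta^2$. This weaker condition does not give the same rate.

**Theorem 3.5 (KL regions are harder).** Let $H,A,S,d_m$ be as in Theorem 3.4 and $n\ge S/d_m$. There are a stationary $\pi^0$ and a class of stationary policies with $\max_s\mathrm{KL}(\pi(\cdot|s)\|\pi^0(\cdot|s))\le\eta^2$ for which the conclusion of Theorem 3.4 holds with error
$$c\sqrt{\frac{\min\{H^2S,\ \eta^2H^3S\}}{nd_m}}.$$

## 4 Main results for offline learning

The same quantity governs the choice of a good policy from the class.

**Theorem 4.1.**

1. In the setting of Theorem 3.2, any maximizer $\widehat\pi$ of $\widehat v^\pi$ over $\Pi$ has $\sup_{\pi\in\Pi}v^\pi-v^{\widehat\pi}$ at most twice the stated bound.
2. For the class in Theorem 3.4 and any rule that outputs $\widehat\pi\in\Pi$, some instance in $\mathcal M_{d_m}$ has, with probability at least $1/7$,
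$$\max_{\pi\in\Pi}v^\pi-v^{\widehat\pi}\ge c\,\iota^{-5/2}\sqrt{H^2\mathcal C(D)/(nd_m)}.$$

The leading terms match whenever $\mathcal C(D)\ge1$.

*Table 1. Episode complexity of uniform OPE for stationary trust regions, multiplied by $d_m\epsilon^2$. Logarithms are omitted and $A$ is fixed.*

| Analysis | Region | Type | Complexity |
|---|---|---|---|
| Yin, Bai and Wang (2021), Lemma 3.4, with a net | any | upper | $H^2S$ |
| Standard PAC-Bayes argument (Appendix D) | clipped | upper | $H^2+\eta^2H^3S$ |
| Corollary 3.3 and Theorem 3.4 | clipped | upper and lower | $H^2+\min\{H^2S,\eta^2H^{8/3}S\}$ |
| Theorem 3.5 | KL | lower | $\min\{H^2S,\eta^2H^3S\}$ |

## 5 Proof overview

An *amplifier* is a small MDP that turns an action bias $\pm\eta$ into a difference $\gamma$ in winning probability. It can be built from about $(\gamma/\eta)^3$ time–state pairs. We pack $D$ amplifiers into the $HS$ available pairs, which allows $\gamma\approx\eta(HS/D)^{1/3}$. Unknown entry probabilities then force error $H\gamma\sqrt{D/(nd_m)}$.

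For the upper bound we must exclude a more efficient packing. A state that carries mass from many starting points mixes them, so their contributions cancel under random signs. A state that carries mass from few starting points can be charged to those few. This bounds the number of values that policies can control independently. The same argument, run in the opposite direction, handles occupancies. A dyadic decomposition of time turns the two bounds into Lemma 3.1, and chaining finishes the proof.

## 6 Discussion

**Complexity of a policy class.** Cardinality, diameter and KL radius give the complexities $D$, $\eta^2HD$ and $\eta^2HS$. For $D=S$ and $\eta=H^{-1/2}$ all three equal $S$, while $\mathcal C(D)=SH^{-1/3}$. The missing factor reflects the limited memory of the environment.

**Scope.** Our rates are worst-case over classes of a given size and radius. We have not optimized the logarithms, the second-order term, or the dependence of Corollary 3.3 on $A$. The hard instances have time-dependent transitions and $\mu\ne\pi^0$. The time-homogeneous and on-policy cases are not settled here.

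## 7 Conclusion

Inside a clipped trust region, the factor $D$ in the union bound can be replaced by $1+\mathcal C(D)$. Up to logarithms, no estimator permits a further improvement.

# Appendix

## A Technical lemmas

A class of partial functions $\mathcal X\to\{-1,+1,*\}$ *shatters* a set if it realizes every $\pm1$ pattern on that set.

**Lemma A.1 (Disambiguation; Alon et al., 2021).** Suppose $\mathcal X$ is finite and no shattered set has more than $d$ points. There is a family of at most $\exp(Cd\log^2(2+|\mathcal X|))$ functions $\mathcal X\to\{\pm1\}$ such that each partial function agrees with one of them wherever it is not $*$.

**Lemma A.2 (Assouad).** Let $(\mathbb P_\tau)_{\tau\in\{\pm1\}^m}$ satisfy $\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau'})\le1/2$ whenever $\tau,\tau'$ differ in one coordinate. For every estimator of $\tau$, some $\tau$ gives expected Hamming error at least $m/4$. The error is then at least $m/8$ with probability at least $1/7$.

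## B Some preparations

Put $N=nd_m/2$. Let $n_z$ be the visit count of $z$, and define
$$\xi_z=(\widehat P_z-P_z)\mathbf 1[n_z\ge N],\qquad \xi(c)=\sum_z\langle\xi_z,c_z\rangle.$$
Chernoff's and Hoeffding's inequalities show that, with probability $1-\delta$, all counts are at least $N$, all reward errors are $\widetilde O(N^{-1/2})$, and $\max_z\|\xi_z\|_1\le\widetilde O(\sqrt{S/N})$. On this event, telescoping (Yin, Bai and Wang, 2021, Lemma 3.1) gives
$$\widehat v^\pi-v^\pi=\sum_z\widehat d^\pi(z)\langle\xi_z,V_{h+1}^\pi\rangle+\sum_h\langle\widehat d_h^\pi,\widehat r_h-r_h\rangle.$$
Since $\|\widehat d_h^\pi-d_h^\pi\|_1\le H\max_z\|\xi_z\|_1$, we obtain
$$\sup_\pi|\widehat v^\pi-v^\pi-H\xi(c^\pi)|\le\widetilde O\big(H/\sqrt N+H^3S/N\big).\tag{1}$$

Let $c$ be a fixed array with entries in $[-1,1]$, and let $|\lambda|\le N/2$. Given the data through the actions at step $h$, the next states are independent. Each contributes to $\lambda\xi(c)$ a centered term of magnitude at most one. Using $e^x\le1+x+x^2$ for $|x|\le1$, step by step, gives
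$$\mathbb Ee^{\lambda\xi(c)}\le e^{\lambda^2\|c\|^2/N}.\tag{2}$$
Hence, for a finite set $\mathcal F$ of such arrays with $\|c\|\le\gamma$, with probability $1-\delta$,
$$\max_{c\in\mathcal F}|\xi(c)|\le2\gamma\sqrt{t/N}+2t/N,\qquad t=\log(2|\mathcal F|/\delta).\tag{3}$$

## C Proof of the entropy bound: Lemma 3.1

Consider a chain $X_0,\dots,X_L$ on disjoint finite layers $U_0,\dots,U_L$ with union $U$. Each node $u\notin U_L$ has a reference law $p_u$ on the next layer. Let $\mathcal Q$ be the set of Markov kernels $q$ with $|q_u-p_u|\le\eta p_u$ entrywise, and put
$$R=\eta^3|U|.$$
We write $q_uf$ for the mean of $f$ under $q_u$. In Lemmas C.3–C.5, $\widetilde O$ hides powers of logarithms of $|U|$ and of the inverse accuracy parameters.

For independent $Z,Z'\sim p_u$, define
$$\Delta_uf=\big(\mathbb E|f(Z)-f(Z')|^{3/2}\big)^{2/3}.$$
Centering $f$ at $p_uf$ shows that
$$|(q_u-p_u)f|\le\eta\,\mathbb E|f(Z)-f(Z')|\le\eta\,\Delta_uf.\tag{4}$$
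For $u\in U_L$, set $p_uf=q_uf=\Delta_uf=0$.

### C.1 One function

**Lemma C.1.** Let $q\in\mathcal Q$ and $f:U\to[0,1]$. Run the chain with kernel $q$, allowing it to stop at each node with a probability depending on that node. Let $x(u)$ be the probability that it makes a transition out of $u$. Then
$$\sum_u(x(u)\Delta_uf)^{3/2}\le20B,\qquad B=\mathbb Ef(X_0)+\sum_ux(u)|q_uf-f(u)|.$$

*Proof.* Let $Y_t$ be $f(X_t)$, frozen after stopping. Its expected total absolute drift is at most $B$, and $\mathbb EY_L\le B$. Let $G_u$ be the difference of $f$ at two independent draws from $q_u$.

Sum the expected increments of $Y_t^2$ and use $|(q_uf)^2-f(u)^2|\le2|q_uf-f(u)|$. This gives
$$\tfrac12\sum_ux(u)\,\mathbb EG_u^2\le\mathbb EY_L^2+2B\le3B.$$

Now take an independent copy $Y'$. By Jensen's inequality, the conditional mean of $|Y_t-Y_t'|$ falls in one step by at most the sum of the two absolute drifts. If both copies leave the same node $u$, it instead rises from zero to $\mathbb E|G_u|$. Thus
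$$\sum_ux(u)^2\,\mathbb E|G_u|\le\mathbb E|Y_L-Y_L'|+2B\le4B.$$

Cauchy–Schwarz yields $\sum_ux(u)^{3/2}\mathbb E|G_u|^{3/2}\le\sqrt{24}\,B$. Finally, $p_u\le2q_u$ gives $(\Delta_uf)^{3/2}\le4\mathbb E|G_u|^{3/2}$. ∎

### C.2 Many functions

We consider two families of functions of $q$.

- **Values.** Fix $W:U_L\to[0,1]$, and let $F_u(q)=\mathbb E_q[W(X_L)\mid X_0=u]$ for $u\in U_0$.
- **Occupancies.** Fix the law of $X_0$, and let $F_u(q)=\mathbb P_q(X\text{ visits }u)$ for $u\in U$.

Put $\lambda=\sqrt{\log(2|U|)}$.

**Lemma C.2 (Direct sum).** For either family, fix distinct nodes $u_1,\dots,u_m$ and $T>0$. There are $\sigma\in\{\pm1\}^m$ and $a\in\mathbb R$ such that every $q\in\mathcal Q$ with $\sum_iF_{u_i}(q)\le T$ satisfies
$$\Big|\sum_i\sigma_iF_{u_i}(q)-a\Big|\le C\lambda R^{1/3}T^{2/3}.$$

*Proof.* We may assume $T\le|U|$. If $T<R$, take $a=0$. Otherwise let $k=\lfloor T/R\rfloor$. Both cases use the following three facts.

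*Splitting.* As in the algorithm of Misra and Gries (1982), split $y\in\mathbb R_+^m$ at its $(k+1)$-st largest entry $t$, with $t=0$ if $m\le k$. Put $\mathrm{flat}(y)_i=\min(y_i,t)$ and $\mathrm{top}(y)=y-\mathrm{flat}(y)$. Then $\mathrm{top}(y)$ has at most $k$ nonzero entries. Since $(k+1)t\le\|\mathrm{flat}(y)\|_1$,
$$\|\mathrm{flat}(y)\|_2\le\sqrt{R/T}\,\|\mathrm{flat}(y)\|_1.\tag{5}$$

*Self-bounding.* Suppose each $g(u)\in\mathbb R_+^m$ has at most $k$ nonzero entries. Put
$$\Psi=\eta\sum_u\|g(u)\|_1,\qquad E=\sum_{u,i}g_i(u)^{3/2}.$$
Hölder's inequality gives $\Psi\le(kR)^{1/3}E^{2/3}\le T^{1/3}E^{2/3}$. If $E\le80(T+\Psi)$, it follows that $E\le CT$. A second use of Hölder's inequality then gives
$$\Psi\le CT,\qquad \eta\sum_u\|g(u)\|_{3/2}\le R^{1/3}E^{2/3}\le CR^{1/3}T^{2/3}.\tag{6}$$

*Signs.* Given at most $2|U|^3$ vectors $y\in\mathbb R^m$, Hoeffding's inequality provides one $\sigma$ with $|\langle\sigma,y\rangle|\le C\lambda\|y\|_2$ for all of them. We apply this only to vectors that do not depend on $q$.

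**Values.** Start with $y_i(u)=\mathbf 1[u=u_i]$ on $U_0$. Moving forward, define
$$x(u)=\mathrm{top}(y(u)),\qquad \kappa(u)=\mathrm{flat}(y(u)),\qquad y(u')=\sum_ux(u)p_u(u')$$
for $u\notin U_L$. Thus $x_i$ describes a stopped $p$-chain started at $u_i$. Choose $\sigma$ for the vectors $x(u)$ and $\kappa(u)$.

Given $q$, let $f(u)=\mathbb E_q[W(X_L)\mid u]$. Since $f(u)=q_uf$ outside the last layer, telescoping gives
$$F_{u_i}(q)=\sum_{u\in U_L}y_i(u)W(u)+\sum_{u\notin U_L}\big[\kappa_i(u)f(u)+x_i(u)(q_u-p_u)f\big].\tag{7}$$
Let $g(u)=x(u)\Delta_uf$. Apply Lemma C.1 with kernel $p$ to each $x_i$, and use (4). This gives $E\le20(T+\Psi)$, so (6) holds. Summing (7) over $i$ also gives
$$\sum_u\|\kappa(u)\|_1f(u)\le T+\Psi\le CT.$$

Now sum (7) with signs $\sigma_i$. The first term does not depend on $q$, and we call it $a$. By (4)–(6), the remaining terms have magnitude at most
$$C\lambda\sum_u\big[\|\kappa(u)\|_2f(u)+\eta\|g(u)\|_2\big]\le C\lambda\big(\sqrt{RT}+R^{1/3}T^{2/3}\big).$$
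This suffices because $R\le T$.

**Occupancies.** Moving backward, define
$$y_i(u)=\mathbf 1[u=u_i]+p_uf_i,\qquad f(u)=\mathrm{top}(y(u)),\qquad \kappa(u)=\mathrm{flat}(y(u)).$$
By induction, $f_i(u)$ is at most the probability that the $p$-chain from $u$ visits $u_i$. Hence $0\le f_i\le1$. Let $I(u)$ be the support of $f(u)$. Choose $\sigma$ for all $\kappa(u)$ and for the restrictions of all differences $f(w)-f(w')$ to all sets $I(u)$.

Given $q$, put $x(u)=F_u(q)$. We have $\sum_ux(u)f_i(u)=\mathbb Ef_i(X_0)+\sum_ux(u)q_uf_i$, and therefore
$$F_{u_i}(q)=\mathbb Ef_i(X_0)+\sum_ux(u)\big[\kappa_i(u)+(q_u-p_u)f_i\big].\tag{8}$$
Let $g_i(u)=x(u)\Delta_uf_i\,\mathbf 1[i\in I(u)]$ and $K=\sum_ux(u)\|\kappa(u)\|_1$. For $i\notin I(u)$,
$$|(q_u-p_u)f_i|\le\eta\,p_uf_i\le\eta\,\kappa_i(u).\tag{9}$$
Summing (8) over $i$, with (4) and (9), gives
$$\sum_i\mathbb Ef_i(X_0)+(1-\eta)K\le T+\Psi.$$

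Next, $q_uf_i-f_i(u)=(q_u-p_u)f_i+\kappa_i(u)-\mathbf 1[u=u_i]$. Lemma C.1 with kernel $q$, applied to each $f_i$, gives
$$E\le20\Big(\sum_i\mathbb Ef_i(X_0)+(1+\eta)K+\Psi+T\Big)\le80(T+\Psi).$$
So (6) holds and $K\le CT$.

Sum (8) with signs, taking $a=\sum_i\sigma_i\mathbb Ef_i(X_0)$. By (5), the $\kappa$ terms contribute at most $C\lambda\sqrt{RT}$. The terms in (9) contribute at most $C\eta T\le CR^{1/3}T^{2/3}$, since $T\le|U|$. For the other terms, (4) and Jensen's inequality give
$$x(u)\Big|\sum_{i\in I(u)}\sigma_i(q_u-p_u)f_i\Big|\le C\lambda\eta\,x(u)\,\mathbb E\big\|(f(Z)-f(Z'))_{I(u)}\big\|_{3/2}\le C\lambda\eta\|g(u)\|_{3/2}.$$
Summing over $u$ and using (6) completes the proof. ∎

### C.3 From the direct sum to covers

**Lemma C.3.** For either family and $\gamma\in(0,1]$, $\mathcal Q$ has a partition into $\exp(\widetilde O(R/\gamma^3))$ cells such that any $q,q'$ in one cell satisfy
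$$\max_u\big|\sqrt{F_u(q)}-\sqrt{F_u(q')}\big|\le\gamma.$$

*Proof.* Call $\lfloor\sqrt{F_u(q)}/\gamma\rfloor$ the level of $q$ at $u$. Consider triples $(u,j,j')$ with integers $0\le j\le j'-2$ and $j'\le1/\gamma$. Let $q$ label a triple $-1$ if its level at $u$ is $j$, $+1$ if it is $j'$, and $*$ otherwise.

The triples in a shattered set have distinct nodes, as the two constant patterns show. Fix a power of two $b$, and suppose $m$ of these triples have $b\le j'<2b$. Apply Lemma C.2 to their nodes with $T=4mb^2\gamma^2$, and compare kernels realizing $\sigma$ and $-\sigma$. Each node contributes at least $(j'^2-(j+1)^2)\gamma^2\ge b\gamma^2$ to the difference of the signed sums. Hence
$$mb\gamma^2\le C\lambda R^{1/3}(mb^2\gamma^2)^{2/3},\qquad\text{so}\qquad m\le C\lambda^3Rb/\gamma^2.$$
Summing over $b\le1/\gamma$ bounds the size of a shattered set by $C\lambda^3R/\gamma^3$.

Assign each $q$ to a total function from Lemma A.1. Kernels assigned to the same function have levels differing by at most one at every node. Replacing $\gamma$ by $\gamma/2$ proves the claim. ∎

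Let $\mathrm{sd}_q(u)$ be the standard deviation of $W(X_L)$ under $q$, given $X_0=u$.

**Lemma C.4.** Fix $W:U_L\to[0,1]$ and $\gamma,\zeta\in(0,1]$. There is a set of $\exp(\widetilde O(R/\gamma^3))$ functions $U_0\to[0,1]$ such that, for every $q$, one member $\widetilde f$ satisfies
$$\big|\mathbb E_q[W(X_L)\mid u]-\widetilde f(u)\big|\le\gamma\,\mathrm{sd}_q(u)+\zeta\qquad\text{for all }u\in U_0.$$

*Proof.* Let $J=\lceil\log_2(7/\zeta)\rceil$ and $\gamma'=\gamma/(92J)$. For $\rho\in\{2^{-1},\dots,2^{-J}\}$ and each residue $r$ modulo $8$, apply Lemma C.3 with accuracy $\gamma'$ to the terminal function $\mathbf 1[\lfloor W/\rho\rfloor\equiv r]$. Take the common refinement of these $8J$ partitions.

Fix $q,q'$ in one cell and a node $u$. All expectations below are conditional on $X_0=u$. Put $a=\mathbb E_qW$ and $e=|a-\mathbb E_{q'}W|$. Let $a_\rho$ be a multiple of $\rho$ nearest to $a$. Let $w_\rho(x)$ be the representative of $x$ modulo $4\rho$ in $[a_\rho-2\rho,a_\rho+2\rho)$. On $[0,1]$,
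$$x=w_1(x)=w_{2^{-J}}(x)+\sum_\rho\varphi_\rho(x),\qquad \varphi_\rho=w_{2\rho}-w_\rho.$$

The function $\varphi_\rho$ depends only on $\lfloor x/\rho\rfloor$ modulo $8$. It is bounded by $8\rho$ and vanishes when $|x-a|\le\rho$. Thus $|\varphi_\rho(x)|\le8|x-a|$. The probabilities $\nu,\nu'$ of a residue under $q,q'$ satisfy $|\nu-\nu'|\le\gamma'(\sqrt\nu+\sqrt{\nu'})$. Cauchy–Schwarz over the eight residues gives
$$|\mathbb E_q\varphi_\rho(W)-\mathbb E_{q'}\varphi_\rho(W)|\le23\gamma'\big(\mathrm{sd}_q(u)+\mathrm{sd}_{q'}(u)+e\big).$$
The range of $w_{2^{-J}}$ has length $4\cdot2^{-J}$. Summing over $\rho$ and rearranging gives
$$e\le\tfrac\gamma3\big(\mathrm{sd}_q(u)+\mathrm{sd}_{q'}(u)\big)+6\cdot2^{-J}.$$

For each cell and each $u$, choose $q'$ in the cell whose $\mathrm{sd}_{q'}(u)$ is within $2^{-J}$ of the infimum. Setting $\widetilde f(u)=\mathbb E_{q'}[W\mid u]$ proves the lemma. ∎

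Fix the law of $X_0$. For functions $f_t$ on $U_t$, define
$$\|f\|_q^2=\sum_{t=1}^L\mathbb E_q\mathrm{Var}_q\big(f_t(X_t)\mid X_{t-1}\big).$$
Let $f_t^q=\mathbb E_q[W(X_L)\mid X_t=\cdot\,]$. Orthogonality of martingale increments gives $\|f^q\|_q\le1/2$.

**Lemma C.5.** Suppose $L=2^\ell\ge2$ and each layer has at most $w$ nodes. Fix $W:U_L\to[0,1]$ and $\gamma\in(0,1]$. There is a set of $\exp(\widetilde O(\eta^3Lw/\gamma^3))$ sequences of $[0,1]$-valued functions such that every $q$ has a member $\widetilde f$ with $\|f^q-\widetilde f\|_q\le\gamma$.

*Proof.* Put $\gamma'=\gamma/(4\ell)$ and $\widetilde f_L=W$. Process $j=\ell-1,\dots,0$. For each odd multiple $t<L$ of $2^j$, the function $\widetilde f_{t+2^j}$ has already been chosen. Apply Lemma C.4 to layers $t,\dots,t+2^j$ with this terminal function and parameters $(\gamma',\gamma'/\sqrt L)$. Let $\widetilde f_t$ be the approximation it supplies for $q$.

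Given the earlier choices, there are $\exp(\widetilde O(\eta^32^jw/\gamma^3))$ possibilities for $\widetilde f_t$. The lengths $2^j$ sum to at most $\ell L$ over all $t$, which proves the size bound.

Define $f_t^{(j)}=\mathbb E_q[\widetilde f_{t'}(X_{t'})\mid X_t=\cdot\,]$, where $t'=2^j\lceil t/2^j\rceil$. Then $f^{(\ell)}=f^q$ and $f^{(0)}=\widetilde f$. For an odd multiple $t$ of $2^j$, put $e_t=\widetilde f_t-f_t^{(j+1)}$. On $(t-2^j,t]$, the difference $f^{(j)}-f^{(j+1)}$ is the conditional expectation of $e_t(X_t)$. On $(t,t+2^j]$ it is zero. By orthogonality and Lemma C.4,
$$\|f^{(j)}-f^{(j+1)}\|_q\le\Big(\sum_t\mathbb E_qe_t(X_t)^2\Big)^{1/2}\le\gamma'\Big(\sum_t\mathbb E_q\mathrm{Var}_q\big(\widetilde f_{t+2^j}(X_{t+2^j})\mid X_t\big)\Big)^{1/2}+\gamma'.$$
The last sum is the contribution of the disjoint intervals $(t,t+2^j]$ to $\|f^{(j+1)}\|_q^2$. So the right side is at most $\gamma'(\|f^{(j+1)}\|_q+1)$. By downward induction, all $\|f^{(j)}\|_q\le1$, and the total error is at most $2\ell\gamma'\le\gamma$. ∎

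### C.4 Returning to the MDP

Build an auxiliary chain with a root, the time–state pairs, and absorbing states *win* and *lose*. The root draws a state from $d_1$. At $(h,s)$, draw $a\sim\pi_h(\cdot|s)$. With probability $1/(H-h+1)$, terminate and win with probability $r_h(s,a)$. Otherwise move according to $P_h(\cdot|s,a)$. Pad the length to a power of two, and let $W$ indicate *win*.

The resulting kernel $q$ is linear in $\pi$ with nonnegative coefficients. Thus $q\in\mathcal Q$ for $\pi\in\Pi_\eta$, where $p$ is the kernel of $\pi^0$. Its value function is $f_h^q=V_h^\pi/(H-h+1)$.

The chain visits $z=(h,s,a)$ and continues with probability $d^\pi(z)(H-h)/H$. The law of total variance therefore gives, for any sequence $e$,
$$\sum_zd^\pi(z)\,\mathrm{Var}_{P_z}\Big(\frac{H-h}{H}e_{h+1}\Big)\le\|e\|_q^2.\tag{10}$$
This holds for every policy, and $e=f^q$ gives $\|c^\pi\|\le1$.

Take $\widetilde f$ from Lemma C.5. Also apply Lemma C.3 to the occupancies of the original state chain, and let $\underline d_h(s)$ be their infimum over the cell of $\pi$. Put $\widetilde d(z)=(1-\eta)\underline d_h(s)\pi_h^0(a|s)$, with $\widetilde d=1$ at $h=0$. Since $\eta\le\gamma$,
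$$0\le d^\pi(z)-\widetilde d(z)\le2\gamma\sqrt{d_h^\pi(s)}\,\pi_h(a|s)+4\eta\,d^\pi(z)\le6\gamma\sqrt{d^\pi(z)}.$$
Define $\widetilde c_z=\widetilde d(z)\frac{H-h}{H}\widetilde f_{h+1}$. By (10),
$$\|c^\pi-\widetilde c\|\le6\gamma\|f^q\|_q+\|f^q-\widetilde f\|_q\le7\gamma.$$
There are $\exp(\widetilde O(\eta^3HS/\gamma^3))$ possible pairs $(\widetilde d,\widetilde f)$. This proves Lemma 3.1. ∎

## D Proof of the upper bounds

**Proof of Theorem 3.2.** By (1), it suffices to show
$$\sup_{\pi\in\Pi}|\xi(c^\pi)|\le\widetilde O\big(\sqrt{(1+\mathcal C(D))/N}+HS/N\big).$$
First suppose $\log_2|\Pi|<HS$. We establish each term of $\mathcal C(D)$ separately.

*The term $D$.* Apply (3) with $\gamma=1$.

*The term $\eta^2HD$.* We may assume $\eta^2H\le1$. Let $b=c^\pi-c^{\pi^0}$. Along a trajectory, put
$$G=\frac1H\sum_{h=1}^Hr_h(s_h,a_h),\qquad Z=\sum_{h=0}^{H-1}\big(b_{z_h}(s_{h+1})-P_{z_h}b_{z_h}\big).$$
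The Markov property gives $\mathbb E_\pi[GZ]=\sum_z\mathrm{Cov}_{P_z}(c_z^\pi,b_z)$, and likewise for $\pi^0$. Also $\mathbb E_{\pi^0}Z^2\le\|b\|^2$. The $\chi^2$-divergence between the trajectory laws is at most $(1+\eta^2)^H-1\le2\eta^2H$. Hence
$$\|b\|^2=\mathbb E_\pi[GZ]-\mathbb E_{\pi^0}[GZ]\le\eta\sqrt{2H}\,\|b\|.$$
Apply (3) to $c^{\pi^0}$ and to these differences.

*The term $\eta^2(HS)^{2/3}D^{1/3}$.* This equals $D\gamma_*^2$, where $\gamma_*=\eta(HS/D)^{1/3}\ge\eta$. We may assume $\gamma_*\le1/2$. Let $J$ be the largest integer with $2^{-J}\ge\gamma_*$. Put $c^{(0)}=0$, and let $c^{(j)}\in\mathcal N_{2^{-j}}$ approximate $c^\pi$ for $1\le j\le J$.

The increments $c^{(j)}-c^{(j-1)}$ have norm at most $21\cdot2^{-j}$. By Lemma 3.1 they take $\exp(\widetilde O(D(2^j\gamma_*)^3))$ values. The residuals $c^\pi-c^{(J)}$ have norm at most $14\gamma_*$ and take at most $2^D$ values. Since
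$$4^{-j}D(2^j\gamma_*)^3\le D\gamma_*^2,$$
applying (3) to these $J+1$ sets gives the claim.

It remains to treat $D=HS$, where $\mathcal C(D)=\eta^2HS$. We use the PAC-Bayes argument (McAllester, 1999). Draw a deterministic policy $\omega$ by sampling each $\omega_h(s)$ independently from $\pi_h(\cdot|s)$. Occupancies and later values depend on disjoint steps, so $c^\pi=\mathbb E_\omega c^\omega$. The law of $\omega$ has KL divergence at most $\eta^2HS$ from the corresponding law for $\pi^0$. Therefore, for all $\pi\in\Pi_\eta$,
$$\lambda\xi(c^\pi)\le\eta^2HS+\log\mathbb E_{\omega\sim\pi^0}e^{\lambda\xi(c^\omega)}.$$
By (2) and Markov's inequality, the last term is at most $\lambda^2/N+\log(2/\delta)$ with probability $1-\delta/2$. Using both signs of $\lambda$ yields (3) with $\gamma=1$ and $t=\eta^2HS+\log(2/\delta)$. ∎

**Proof of Corollary 3.3.** In the metric $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$, the class $\Pi_\eta^{\rm st}$ contains a $1/n$-net of size at most $(3n)^{SA}$. Moving to the net changes true and empirical values by at most $H^2/n$. Apply Theorem 3.2, noting that $\mathcal C$ is increasing and $\mathcal C(aD)\le a\,\mathcal C(D)$ for $a\ge1$. ∎

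**Proof of Theorem 4.1(1).** For any estimator and any maximizer $\widehat\pi$ of it over $\Pi$,
$$\sup_{\pi\in\Pi}v^\pi-v^{\widehat\pi}\le2\sup_{\pi\in\Pi}|\widehat v^\pi-v^\pi|.\tag{11}$$
Now apply Theorem 3.2. ∎

## E Proof of the lower bounds

Fix two distributions $\nu_+,\nu_-$ on the actions $\{+1,-1\}$. An *amplifier* of width $w$ and length $L$ is a time-inhomogeneous controlled chain on $w$ states. It starts in a fixed state and outputs *win* or *lose* after $L$ actions. Let $\phi_\pm$ be its winning probability when actions are independent draws from $\nu_\pm$. Its *gap* is $\beta=\phi_+-\phi_-$.

### E.1 A narrow amplifier

**Lemma E.1.** Let $\nu_\pm$ have means $\pm\eta$. Let $k\le g\le1/\eta$, with $k,g\in\{1,2,4,\dots\}$. There is an amplifier with length $g^3/k$, width at most $C_1k\iota^3$ and gap at least $\eta g/(26\iota)$, where $C_1$ is universal.

*Proof.* Write $g=k2^\ell$ and $b=\lceil12k\iota\rceil$. Assumption 2.2 gives $1+\ell\le2\iota$.

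*The statistic.* Let $X_0$ be the sum of $k^2$ independent actions. Let $X_j$ be half the sum of four independent copies of $X_{j-1}$, with half-integers rounded by a fair coin. Then $\mathbb EX_j=\pm2^jk^2\eta$, which has magnitude at most $k$ for $j\le\ell$. By Hoeffding's lemma, $X_j-\mathbb EX_j$ is sub-Gaussian with variance proxy $k^2+j/4\le2k^2\iota$.

The recursion for $X_\ell$ contains at most $2\cdot4^\ell\le2e^\iota$ variables. Call an outcome *good* if all of them, and all partial sums within copies of $X_0$, lie in $[-b,b]$. Sub-Gaussian tails and Hoeffding's maximal inequality give
$$\mathbb P(\text{not good})\le4e^{\iota}e^{-121\iota/4}\le4e^{-29\iota}.$$

*Computing it with few states.* Put $w_j=2b(\ell-j)$. We define a routine $\mathrm{Add}_j$ that takes an integer $|x|\le w_j$ and returns $x+X_j$ after exactly $k^28^j$ steps.

The routine $\mathrm{Add}_0$ adds $k^2$ actions to its input. For $j\ge1$, set $y=2x$ and perform four rounds. Each round has two slots of length $k^28^{j-1}$.

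- If the round starts with $y<0$, use the first slot to replace $y$ by $\mathrm{Add}_{j-1}(y+w_{j-1})-w_{j-1}$. Wait during the second slot.
- Otherwise wait during the first slot. Use the second to replace $y$ by $\mathrm{Add}_{j-1}(y-w_{j-1})+w_{j-1}$.

Return $y/2$, rounded as above. Actions are ignored while waiting. Each round adds a fresh copy of $X_{j-1}$, so the output is $x+X_j$. On a good outcome, $|y|\le2w_j+4b=2w_{j-1}$ between rounds, so every call has an admissible input.

A caller stores nothing while its subroutine runs, because the time determines the round, the slot and the offset. The state therefore records only one integer and one level: level $0$ when adding actions, or the level $j\ge1$ of the routine that is waiting. On a good outcome the integer has magnitude at most $4b(\ell+1)$. If it leaves this range or an input is inadmissible, enter an abort state and eventually output *lose*. All operations between consecutive actions form a single randomized transition. The width is at most $C b(\ell+1)^2\le C_1k\iota^3$.

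*The gap.* Run $\mathrm{Add}_\ell(0)$, and on output $X$ win with probability $\frac12+\frac X{2b}$, clipped to $[0,1]$. Since $\mathbb EX_\ell^2\le b^2$, Cauchy–Schwarz gives
$$\Big|\phi_\pm-\frac12\mp\frac{gk\eta}{2b}\Big|\le\sqrt{\mathbb P(\text{not good})}\le2e^{-14\iota}.$$
As $b\le13k\iota$ and $\eta\ge e^{-\iota/2}$, the gap is at least $\eta g/(26\iota)$. ∎

### E.2 Packing amplifiers into an offline instance

**Lemma E.2.** Let $H\ge8$, $A\ge3$ and $d_m\le1/(3SA)$. Take an amplifier with width $w$, length $L$ and gap $\beta>0$. Suppose positive integers $m_0,\Lambda$ satisfy
$$2wm_0+3\le S,\qquad \Lambda L\le H/4,\qquad m:=m_0\Lambda\le nd_m.$$
There is a class $\Pi$ of $2^m$ policies, each playing $\nu_+$ or $\nu_-$ at every time and state, with the following property. For any rule $\widehat\pi\in\Pi$, some instance in $\mathcal M_{d_m}$ has
$$\mathbb P\left(\max_{\pi\in\Pi}v^\pi-v^{\widehat\pi}\ge\frac{H\beta}{512}\sqrt{\frac m{nd_m}}\right)\ge\frac17.$$
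The class does not depend on $n$, and its members are stationary if $\Lambda=1$.

*Proof.* We use gradual departures from one state followed by a long reward phase, as in Yin, Bai and Wang (2021). Put $\alpha=\frac14\sqrt{m/(nd_m)}$, and index instances by $\tau\in\{\pm1\}^m$.

*The MDP.* There are three special states, *hub*, *win* and *lose*, and $2m_0$ disjoint blocks of $w$ states. The initial law is an equal mixture of the hub and the uniform law. Every action other than $\pm1$ is a *reset*, which leads to a uniform state. We now specify transitions under actions $\pm1$.

There are $\Lambda$ stages, each assigned $m_0$ of the indices $i\in[m]$. Stage $j\in\{0,\dots,\Lambda-1\}$ occupies steps $jL+2,\dots,(j+1)L+1$. During it, each of its indices owns two blocks. One runs the amplifier, and the other runs it with the outputs exchanged.

At step $jL+1$, the hub moves to the starts of these two copies with probabilities $(1+\alpha\tau_i)/(4m)$ and $(1-\alpha\tau_i)/(4m)$, respectively. It stays put with the remaining probability $1-1/(2\Lambda)$. At other steps it stays put.

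At step $1$, every other state moves to *lose*. Afterwards *win* and *lose* stay put. All unspecified transitions lead to *lose*. The reward is one in *win* at steps $h>\lfloor H/2\rfloor$, and zero otherwise. All amplifiers have finished by then.

*The policies.* For $\sigma\in\{\pm1\}^m$, let $\pi_\sigma$ play $\nu_{\sigma_i}$ in both copies belonging to $i$, and $\nu_+$ elsewhere. If $\Lambda=1$, use this assignment at all steps.

Let $\rho_i$ be the probability of being at the hub at the step just before the stage of $i$. It does not depend on $\sigma$ or $\tau$, and $\rho_i\ge\frac12(1-\frac1{2\Lambda})^\Lambda\ge\frac14$. Then
$$v_\tau^{\pi_\sigma}=\lceil H/2\rceil\sum_{i=1}^m\frac{\rho_i}{4m}\big[1+\alpha\tau_i(2\phi_{\sigma_i}-1)\big].$$
The best choice is $\sigma=\tau$. Each wrong coordinate loses at least $H\alpha\beta/(16m)$.

*The logging policy.* Away from the hub, $\mu$ is uniform. At the hub, it plays each of $\pm1$ with probability $d_m/d_h^\mu(\text{hub})$, and divides the rest equally among the resets.

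We check by induction that every state has probability at least $1/(3S)$. This holds initially. If it holds at step $h$, then $d_m/d_h^\mu(\text{hub})\le1/A$. Every state therefore resets with probability at least $1/3$, which gives the claim at step $h+1$. Consequently $(\mu,M_\tau)\in\mathcal M_{d_m}$. The recursion for $d_h^\mu(\text{hub})$ does not involve $\tau$, so $\mu$ is the same in all instances.

*The information.* Flipping $\tau_i$ changes only the transitions of two hub actions at one step. Each has logging occupancy exactly $d_m$. In each transition law, two entries of size at least $1/(8m)$ change by $\alpha/(2m)$. Its KL divergence is thus at most $4\alpha^2/m$, by the $\chi^2$ bound. The chain rule bounds the divergence of the data by $8nd_m\alpha^2/m=1/2$.

By Lemma A.2, for some $\tau$ the rule gets at least $m/8$ coordinates wrong with probability at least $1/7$. Its loss is then at least $H\alpha\beta/128$. ∎

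### E.3 Proofs of Theorems 3.4 and 4.1(2)

Let $\pi^0$ be uniform on $\{\pm1\}$, so that policies built from the distributions in Lemma E.1 lie in $\Pi_\eta$. Put
$$H'=\lfloor H/8\rfloor,\qquad S'=\Big\lfloor\frac{S-3}{2C_1\iota^3}\Big\rfloor\ge1.$$
Let $D'=\min(D,S')$ if $D\le S$, and $D'=\min(D,H'S')$ otherwise. Then $S'\ge cS/\iota^3$ and $D'\ge cD/\iota^3$.

Set $m_0=\min(D',S')$ and $\Lambda=\lfloor D'/m_0\rfloor$. Thus $D'/2\le m\le D$, and $\Lambda=1$ when $D\le S$. Choose $g$ and then $k$ as the largest powers of two with
$$g\le\min\{1/\eta,\ \sqrt{H'},\ (H'S'/D')^{1/3}\},\qquad k\le\min\{g,\ S'/m_0\}.$$

The width condition of Lemma E.2 holds because $km_0\le S'$. If $k>S'/(2m_0)$, then $\Lambda g^3/k\le2H'$. Otherwise $k=g$, $m_0=D'$ and $\Lambda=1$, so $\Lambda g^3/k=g^2\le H'$. The length condition therefore holds too. Moreover,
$$m\beta^2\ge\frac c{\iota^2}\min\{D',\ \eta^2H'D',\ \eta^2(H'S')^{2/3}D'^{1/3}\}\ge\frac{c\,\mathcal C(D)}{\iota^5}.$$
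This proves Theorem 4.1(2). By (11), it also proves Theorem 3.4 when $\mathcal C(D)\ge1$.

If $\mathcal C(D)<1$, keep the same class, initial law, resets and rewards, and define the logging policy in the same way. At step $1$, let both hub actions lead to *win* with probability $(1+\alpha\tau)/2$ and otherwise to *lose*. Here $\tau\in\{\pm1\}$ and $\alpha=1/(6\sqrt{nd_m})$. The two data laws have KL divergence at most $16nd_m\alpha^2\le1/2$, while each policy's two values differ by at least $H\alpha/4$. Le Cam's two-point bound gives error at least $H\alpha/8$ with probability at least $1/4$. ∎

### E.4 Proof of Theorem 3.5

Let $L=\min\{\lfloor H/4\rfloor,\lfloor\eta^{-2}\rfloor\}$. On the actions $\pm1$, put
$$\pi^0(+1|s)=\frac1{2L},\qquad \nu_\pm(+1)=\frac{1\pm\eta\sqrt L}{2L}\in[0,1/L].$$
Then $\mathrm{KL}(\nu_\pm\|\pi^0)\le\chi^2(\nu_\pm\|\pi^0)\le\eta^2$.

Use the two-state amplifier that wins if action $+1$ occurs at least once in $L$ steps. The derivative of $1-(1-x)^L$ is at least $L/e$ on $[0,1/L]$, so its gap is at least $\eta\sqrt L/e$. Apply Lemma E.2 with $\Lambda=1$ and $m_0=\lfloor(S-3)/4\rfloor$, and then use (11). ∎
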